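# Max-margin Uncertainty Sampling under Log-concave Distributions: Optimal Label Complexity and Lower Bounds for Approximate Margins

Claude

*Autonomous unpublished manuscript*

## Abstract

We analyze uncertainty sampling in its plainest form: fit a maximum-margin homogeneous halfspace, query the unlabeled point closest to its boundary, and refit. For every isotropic log-concave distribution in high dimension $d$ and every noiseless target, we show that this rule reaches error $\epsilon$ with the optimal number $O(d\log(1/\epsilon))$ of labels, provided $\epsilon\ge\exp(-\exp(cd^{1/3}))$. No symmetry of the distribution is assumed. The guarantee survives when an adversary replaces each fit by any halfspace with a constant fraction $\alpha$ of the maximum margin.

We also prove that a constant fraction is necessary. Under each of these distributions, some rule that always attains a fraction $\alpha$ of the maximum margin still has constant error after $d\exp(c\alpha^{-1/4})$ labels. Both results come from a two-sided comparison between the margin and the positions of earlier iterates. One side of the comparison uses the solution of Bourgain's slicing problem.

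## 1 Introduction

Uncertainty sampling (Lewis and Gale 1994) is among the most widely used active learning methods. Its version for support vector machines, called Simple Margin, retrains the SVM after each label and queries the point nearest to the new hyperplane (Campbell, Cristianini, and Smola 2000; Schohn and Cohn 2000; Tong and Koller 2001). It has no step size, band width or schedule.

The algorithms known to learn halfspaces with $O(d\log(1/\epsilon))$ labels under log-concave distributions work differently. They hold a hypothesis fixed, sample from a band around it, and shrink the band on a prescribed schedule (Balcan and Long 2013). We ask whether plain retraining achieves the same rate on this class of distributions, and which property of the trained classifier is responsible.

We show that it does, and that the relevant property is a margin within a constant factor of the maximum. Every rule with this property is label-optimal in high dimension, for every isotropic log-concave distribution and every target. Conversely, no approximation factor that tends to zero guarantees the optimal rate. A factor of $1/\ln^5 d$ already permits a superpolynomial number of labels.

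## 2 Related work

Tong and Koller (2001) motivated Simple Margin as an approximate bisection of the version space. Gonen, Sabato, and Shalev-Shwartz (2013) pointed out that it does not provably follow that principle, and analyzed an algorithm based on volume estimation instead. Mussmann and Liang (2018) interpreted uncertainty sampling as preconditioned stochastic gradient descent on a smoothed zero-one loss. Raj and Bach (2022) proved an $O(1/n)$ rate, in the number $n$ of examples seen, for a randomized query rule with gradient updates. Liu and Li (2023) studied such rules through an equivalent loss. None of these works gives exponential convergence for the retrained SVM.

Exponential convergence is known for other algorithms. Under the uniform distribution these include query by committee (Freund et al. 1997), a modified perceptron (Dasgupta, Kalai, and Monteleoni 2005) and margin-based active learning (Balcan, Broder, and Zhang 2007). Balcan and Long (2013) extended the last to isotropic log-concave distributions. From the margin-based papers we take the induction over geometrically shrinking caps. Here the caps occur only in the analysis.

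We borrow three other techniques. Tracking a feasible volume as random constraints arrive is standard in the study of perceptron capacity (Gardner 1988; Talagrand 1999). Our volume estimate for a log-Laplace transform follows Klartag (2006) and Klartag and Milman (2012). Smoothing a large-margin classifier by a Gaussian comes from PAC-Bayesian margin bounds (Langford and Shawe-Taylor 2002).

## 3 Problem setup and notations

Let $P$ be a distribution on $\mathbb R^d$, $d\ge4$, with a log-concave density, mean zero and identity covariance. Labels are $y=\operatorname{sgn}(w^*\cdot x)$ for a fixed unit vector $w^*$. In round $t$ the learner holds a unit vector $w_t$ and obtains an example $(x_t,y_t)$. We put $z_t=y_tx_t$ and call $w$ *consistent* if $z_i\cdot w\ge0$ for all examples so far. The angle between $w$ and $w^*$ is $\theta(w)$. It equals the error of $w$ up to absolute constant factors (Balcan and Long 2013).

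We write $\operatorname{sn}(u,v)$ for the sine of the angle between $u$ and $v$, which satisfies the triangle inequality. Set $\sigma(w)=\operatorname{sn}(w,w^*)$ and $\sigma_t=\sigma(w_t)$. Let $Q$ and $P_i$ be the orthogonal projections onto $w^{*\perp}$ and $w_i^\perp$, and let $\phi_i(v)$ be the angle between $P_iv$ and $P_iw^*$. When $\sigma_i>0$,

$$\|Qv\|\operatorname{sn}(Qv,Qw_i)=\operatorname{dist}\big(v,\operatorname{span}(w^*,w_i)\big)=\|P_iv\|\sin\phi_i(v).\tag{1}$$

The unit ball is $\mathbb B$. The letters $C,c$ denote positive absolute constants that may change between occurrences.

**Margin rules.** The margin of a unit vector $w$ at round $t\geq 2$ is $\min_{i<t}z_i\cdot w$, and $\gamma_t^*$ is its maximum over $w$. An *$\alpha$-margin rule* chooses $w_1$ arbitrarily and afterwards chooses any $w_t$ with margin at least $\alpha\gamma_t^*$. The choice may depend on the labeled data, on private randomness, and even on $w^*$. The hard-margin SVM is the case $\alpha=1$.

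**Pool-based sampling.** A pool of $n$ points is drawn i.i.d. from $P$ once. In round $t$ the learner queries the remaining point that minimizes $|w_t\cdot x|$.

**Boundary sampling.** With tolerance $\beta$, an arbitrary offset $b_t\in[-\beta,\beta]$ is chosen after $w_t$. Then $x_t$ is drawn from $P$ conditioned on $w_t\cdot x=b_t$. A quantity attached to round $t$ is *predictable* if it is determined before $x_t$ is drawn.

We analyze boundary sampling first, using only the following properties of $P$. They are proved in Appendix C, and we always assume $\beta\le1/B$.

**Proposition 1.** *There is an absolute constant $B\ge4$ with the following properties. Let $w$ be a unit vector, let $|b|\le1/B$, draw $x$ from $P$ conditioned on $w\cdot x=b$, and put $g=x-bw$.*

- *(R1) The projection of $g$ on any subspace of $w^\perp$ of dimension at most three has a density $f(\zeta)\le Be^{-\|\zeta\|/B}$, and $f(\zeta)\ge1/B$ for $\|\zeta\|\le1/B$.*
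- *(R2) The density of $g$ on $w^\perp$ is at most $B^d$.*
- *(R3) $\Pr[\|x\|>B\sqrt d]\le e^{-\sqrt d}$.*

## 4 Upper bounds

**Theorem 1.** *Fix $\alpha\in(0,1]$ and $\epsilon\in(0,1/2]$, and let*

$$T=\big\lceil \exp(C\alpha^{-18})\,d\ln(1/\epsilon)\big\rceil .$$

*For any isotropic log-concave $P$ and any target, run any $\alpha$-margin rule with boundary sampling of tolerance $\beta\le\epsilon/T^2$. With probability at least $1-Te^{-cd^{1/3}}$, every unit vector $w$ consistent with the first $T$ labels satisfies $\theta(w)\le\epsilon$.*

For constant $\alpha$ the rate is optimal. The sphere contains $(c/\epsilon)^{d-1}$ targets at mutual angles above $2\epsilon$, so any learner needs $\Omega(d\log(1/\epsilon))$ binary answers for small $\epsilon$ (Kulkarni, Mitter, and Tsitsiklis 1993).

### 4.1 The algorithm

> **Algorithm 1: Max-margin uncertainty sampling**
>
> Start from any unit vector $w_1$. For $t=1,2,\dots$:
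> 1. Obtain $x_t$ by pool-based or boundary sampling, and request its label.
> 2. Let $w_{t+1}$ maximize $\min_{i\le t}z_i\cdot w$ over unit vectors, exactly or up to a factor $\alpha$.

The algorithm does not use $\epsilon$ or $T$, and needs no initial labeled sample.

### 4.2 Proof sketch of Theorem 1

Complete proofs are in Appendix A. The first lemma shows that the maximum margin stays large until many iterates have come close to the target.

**Lemma 1.** *There is an absolute constant $c_0\in(0,1/2)$ for which the following holds. Let $\lambda_i\ge0$ and $e_i\in\mathbb B$ be predictable, with $\lambda_i\beta\le1$. With probability at least $1-CTe^{-cd^{1/3}}$, for every $t\le T$ with $\sum_{i\le t}\min\{1,1/(\lambda_i\sigma_i)\}\le c_0d$ there is $h\in\mathbb B$ such that*

$$\lambda_i\,z_i\cdot w^*+z_i\cdot(h-e_i)\ge1\qquad\text{for all }i\le t.$$

The second lemma is a converse: a vector with a large margin cannot be close to many earlier iterates. A *test* consists of:

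- a number $L$ above an absolute constant $L_0$;
- a predictable set $I$ of at most $de^L$ rounds, none earlier than a fixed round $s$;
- a set $U$ of unit vectors and a cover of $U$ by $N$ balls of radius $\tau$, both determined before $x_s$ is drawn.

Put $I_t=\{i\in I:i<t\}$ and

$$H(\gamma)=\ln N+d(L\tau/\gamma)^2+de^{-L}+2\sqrt d.$$

Let $\mathcal N$ be the event that $\|x_i\|\le B\sqrt d$ for all $i\le T$.

**Lemma 2.** *Fix a test and $\gamma>0$ with $\gamma\ge8\beta$. Outside an event of probability $e^{-\sqrt d}$, the following holds on $\mathcal N$. If $t\le T+1$ and $w\in U$ satisfies $z_i\cdot w\ge\gamma$ for all $i\in I_t$, then*

$$\sum_{i\in I_t}\min\Big\{1,\frac{\gamma}{\operatorname{sn}(w,w_i)}\Big\}\le CH(\gamma).\tag{2}$$

*If also $\sigma_i>0$ for all $i\in I_t$, then*

$$\sum_{i\in I_t}\phi_i(w)\le CH(\gamma)+C\sum_{i\in I_t}\beta/\sigma_i.\tag{3}$$

We next divide time. For a large absolute constant $\ell_0$, set

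$$\ell=\lceil\max\{\ell_0,\alpha^{-3}\}\rceil,\quad R=2^\ell,\quad K=\ell^4,\quad k=\ell^5,\quad L=\ell^6,\quad r_j=K^{-j}.$$

Let $\Phi_t(r)=\sum_{i\le t}\min\{1,r/\sigma_i\}$. Let $t_j$ be the first $t$ with $\Phi_t(r_j)>c_0d$, and $t_{-1}=0$. *Phase* $j$ consists of the rounds $t_{j-1}<t\le t_j$, and such a round has *weight* $\omega_t=\min\{1,r_j/\sigma_t\}$.

Lemma 1 with $\lambda_i=1/r_j$ and $e_i=0$ supplies a vector $w^*+r_jh$ of norm at most $2$, whose inner product with each earlier $z_i$ is at least $r_j$. Hence

$$w_t\text{ has margin at least }\gamma_j:=\alpha r_j/2\quad\text{for all }2\le t\le\min\{t_j,T\}.\tag{4}$$

*Epoch* $a$ consists of phases $ak,\dots,(a+1)k-1$. Within it we write $r=r_{ak}$ and $D=8RK^kr$. The epoch is *localized* if every unit vector consistent at its start has $\theta\le D$. A round in phase $j$ is *near* if $r_j/\ell^3<\sigma_t\le Rr_j$, and *far* if $Rr_j<\sigma_t\le D$.

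The next two lemmas hold on a good event specified in Appendix A. They concern a localized epoch $a\ge1$, among those needed to reach accuracy $\epsilon$, that ends by round $T$.

**Lemma 3.** *The far rounds of the epoch have total weight at most $c_0kd/8$.*

The danger is that the iterates creep towards $w^*$ from far away. By (3) they would then lie along a thin tube. For points along a tube, the sum in (2) gains a logarithmic factor, which contradicts the margin (4).

**Lemma 4.** *At the end of the epoch, every consistent unit vector has $\theta\le8Rr$. Thus the next epoch is localized.*

By (2), the near iterates cannot all approach $w^*$ from one direction. Their queries therefore eliminate every distant hypothesis. A localized epoch has at most $de^L$ rounds, and Theorem 1 follows by induction.

### 4.3 Extension to finite pools and other covariances

**Theorem 2.** *Let $P$ be log-concave with mean zero and a covariance matrix of condition number at most $\kappa$. Define $T$ as in Theorem 1 with $\alpha/\sqrt\kappa$ in place of $\alpha$, and fix $\delta\in(0,1)$. Run any $\alpha$-margin rule on a pool of size $n\ge T^5\ln(2/\delta)/(\delta\epsilon)$. For every target, with probability at least $1-\delta-Te^{-cd^{1/3}}$, all homogeneous halfspaces consistent with the first $T$ labels have error at most $C\epsilon$.*

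The proof is a coupling with boundary sampling, given in Appendix A.2.

## 5 Lower bounds

The dependence on $\alpha$ in Theorem 1 must be exponential in a power of $1/\alpha$.

**Theorem 3.** *There are absolute constants $d_0$ and $\alpha_0>0$ such that the following holds for $d\ge d_0$ and $1/d\le\alpha\le\alpha_0$. For every isotropic log-concave $P$ and every target, there is an $\alpha$-margin rule that, under boundary sampling with $\beta=0$, satisfies*

$$\theta(w_t)\ge1/9\qquad\text{for all }d\le t\le d\exp(c\alpha^{-1/4})$$

*with probability at least $1-e^{-cd^{1/3}}$.*

**Corollary 1.** *Let $\alpha_d\in(0,1]$ and $\beta=0$. In large dimensions, all $\alpha_d$-margin rules have $\theta(w_t)\le1/10$ after $O(d)$ labels, with probability at least $1/2$, if and only if $\liminf_d\alpha_d>0$.*

Sufficiency is Theorem 1. For necessity, apply Theorem 3 with $\alpha=\max\{\alpha_d,1/d\}$ along a subsequence on which $\alpha_d\to0$.

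### 5.1 Proof sketch of Theorem 3

We carry out the creeping that Lemma 3 excludes for constant $\alpha$. The rule works in $L\asymp\alpha^{-1/4}$ stages. Stage $m$ lasts $\Theta(2^md)$ rounds and moves a distance $O(1/L)$ towards $w^*$. Lemma 1 provides small corrections to this path that keep the margin of order $2^{-m}/L^2$. Lemma 2 shows that the maximum margin is $O(L^22^{-m})$. Appendix B has the details.

## 6 Discussion and remarks

**Comparison with margin-based active learning.** For the SVM, Theorem 2 matches the order of the label complexity of Balcan and Long (2013), without a schedule. Our constant is far larger, and we have not optimized it. Properties (R1)–(R3) are preserved under mixing, so Theorems 1 and 3 also hold for arbitrary mixtures of isotropic log-concave distributions.

**Connection to cutting-plane methods.** Up to the normalization of the examples, the SVM is the center of the largest ball in the version space. Algorithm 1 is thus a version of the method of Elzinga and Moore (1975) with random cuts. Theorem 1 gives linear convergence for it, although no single cut is shown to remove a constant fraction of the volume.

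**Future work.** Our failure probability is useful only when $d$ is large and $T\le\exp(cd^{1/3})$, so we do not describe the limit $\epsilon\to0$ in fixed dimension. We also do not treat intercepts, label noise or the best dependence on $\kappa$. The correct exponent of $1/\alpha$ lies between $1/4$ and $18$.

## Appendix A. Proof of Theorem 1

We first deduce the theorem from the lemmas. All inequalities involving $\ell$ assume that $\ell_0$ is large enough, and we repeatedly use $\alpha\ge\ell^{-1/3}$.

Put $M=8RK^{2k}$. Since $\ln M=O(k\ln\ell)$, we have $M^2\le e^L$. Let $E\ge1$ be the least integer with $8RK^{-Ek}\le\epsilon$. We consider only epochs $0,\dots,E$. As $E\le2+\ln(1/\epsilon)$, the constant in $T$ can be chosen so that $T\ge(E+1)de^L$. We may assume $d\ge L$, since otherwise the probability bound is vacuous.

By the minimality of $E$, every scale under consideration has $r_j\ge\epsilon/M$. Therefore

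$$\min\{\gamma_j,\ r_j/\ell^3,\ r_j/k\}\ge\epsilon e^{-L}\ge\epsilon d/T\ge dT\beta.\tag{5}$$

This verifies all conditions on $\beta$ used below. It also gives $\sum\beta/\sigma_i\le1$, where the sum is over the near and far rounds up to $T$.

The *good event* is the intersection of $\mathcal N$, the events that give (4), and the conclusions of Lemmas 2 and 6 for all the tests used in Appendix A.1. These tests are indexed by a phase or epoch, a dyadic scale or shell, and a starting round, so there are $O(T^3)$ of them. The good event fails with probability at most $T^4e^{-cd^{1/3}}$. Dividing $c$ by four gives the bound in the theorem.

Each phase has weight at most $c_0d+1\le d$, and a round with $\sigma_t\le D$ has weight at least $1/M$. So any epoch has at most $kdM\le de^L$ rounds with $\sigma_t\le D$. Every iterate is consistent, so in a localized epoch these are all of its rounds.

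Epochs $0$ and $1$ are localized because $D\ge8R>\pi$. By induction with Lemma 4, each epoch $a\le E$ is localized and ends by round $(a+1)de^L\le T$. After epoch $E$, every consistent unit vector has $\theta\le8RK^{-Ek}\le\epsilon$. ∎

We record one more consequence. For $i<t$ we have $z_i\cdot w_t\le\beta+\|x_i\|\operatorname{sn}(w_i,w_t)$. By (4) and (5), on the good event,

$$\operatorname{sn}(w_i,w_t)\ge\epsilon/T\quad\text{for all }i<t\text{ up to the end of epoch }E.\tag{6}$$

### A.1 Proofs of technical lemmas in Section 4.2

Lemma 1 rests on the following estimate, in which $d$ exceeds an absolute constant.

**Lemma 5.** *Let $h$ be uniform on a convex body $\mathcal K\subseteq\mathbb B$ with $\operatorname{vol}\mathcal K\ge e^{-d}\operatorname{vol}\mathbb B$, and let $\bar h=\mathbb Eh$. Let $Z$ be a random vector in $\mathbb R^d$ with density at most $B^d$. Outside an event of probability $de^{-d}$, the inequality $\|Z\|\le2B\sqrt d$ implies*

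$$\Pr_h[Z\cdot(h-\bar h)\ge s]\ge e^{-Cs^2}\qquad\text{for all }1\le s\le d^{1/3}.$$

*Proof.* The function $\Lambda(\xi)=\ln\mathbb Ee^{\xi\cdot(h-\bar h)}$ is smooth, strictly convex and nonnegative. For $p>0$ let $A=\{\xi:\|\xi\|\le d,\ \Lambda(\xi)\le p\}$. The Blaschke–Santaló inequality gives a point $\xi_0\in A$ with

$$\operatorname{vol}(A)\operatorname{vol}((A-\xi_0)^\circ)\le(\operatorname{vol}\mathbb B)^2,$$

where $\circ$ denotes the polar body. For $\xi\in(\xi_0+A)/2$ and $\xi'\in A$, the point $\xi+(\xi'-\xi_0)/2$ lies in $A$. Convexity gives $\nabla\Lambda(\xi)\cdot(\xi'-\xi_0)\le2p$. Thus $\nabla\Lambda$ maps $(\xi_0+A)/2$ injectively into $2p(A-\xi_0)^\circ$.

The Hessian of $\Lambda$ at $\xi\in A$ is the covariance of the law of $h$ tilted by $e^{\xi\cdot(h-\bar h)-\Lambda(\xi)}$. This law has density at most $e^{3d}/\operatorname{vol}\mathbb B$, and hence entropy at least $\ln\operatorname{vol}\mathbb B-3d$. Gaussians maximize entropy for a given covariance, so

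$$\det\nabla^2\Lambda(\xi)\ge(2\pi e^7)^{-d}(\operatorname{vol}\mathbb B)^2.$$

Changing variables by $\nabla\Lambda$ now gives $\operatorname{vol}A\le(8\pi e^7p)^{d/2}$.

Take $p=c_1m^2$ with $c_1=1/(8\pi e^9B^2)$. Then $\Pr[mZ\in A]\le e^{-d}$. Exclude these events for $m=1,\dots,d$. Given $s$, choose $m=\lceil2s/c_1\rceil$. Then $\|mZ\|\le d$, and so $\Lambda(mZ)>c_1m^2\ge2ms$.

For fixed $Z$, the variable $X=Z\cdot(h-\bar h)$ is log-concave with mean zero. Its tail $G(x)=\Pr[X\ge x]$ is log-concave, and $G(0)\ge1/e$ by Grünbaum's inequality. If $G(s)\le e^{-1-2ms}$, then $G(x)\le e^{-2mx}$ for all $x\ge s$. This gives $\mathbb Ee^{mX}\le e^{ms}+1\le e^{2ms}$, a contradiction. Hence $G(s)>e^{-1-2ms}\ge e^{-Cs^2}$. ∎

*Proof of Lemma 1.* We may assume that $d$ is large. Let $\mathcal K_i$ be the set of $h\in\mathbb B$ satisfying the first $i$ constraints. Call round $i\le T$ *active* if the sum in the lemma, taken through $i$, is at most $c_0d$ and $\operatorname{vol}\mathcal K_{i-1}\ge e^{-d}\operatorname{vol}\mathbb B$. This property is predictable. For an active round, let $f_i$ be the fraction of $\mathcal K_{i-1}$ removed, let $\bar h$ be the centroid of $\mathcal K_{i-1}$, and set $Y_i=3+|x_i\cdot(\bar h-e_i)|$.

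We first show that, conditionally on the past,

$$\mathbb E[f_iY_i^2]\le C\min\{1,1/(\lambda_i\sigma_i)\}.\tag{7}$$

If $\lambda_i\sigma_i<4$, this follows from (R1). Otherwise fix $h\in\mathcal K_{i-1}$. Let $\zeta=(\xi,\eta)\in\mathbb R\times\mathbb R^2$ be the projection of $x_i$ on a three-dimensional subspace of $w_i^\perp$ containing $P_iw^*$, $P_i(h-e_i)$ and $P_i(\bar h-e_i)$, with $\xi$ the coordinate along $P_iw^*$.

If $h$ is removed, then $\lambda_i\sigma_i|\xi|\le3+2\|\zeta\|$, and therefore $|\xi|\le(6+4\|\eta\|)/(\lambda_i\sigma_i)$. Also $Y_i\le4+2\|\zeta\|$. Integrating $Y_i^2$ over this region against the density bound in (R1) gives at most $C/(\lambda_i\sigma_i)$. Averaging over $h$ proves (7).

Next let $Z=z_i+\upsilon w_i$, with $\upsilon$ independent and uniform on $[-1,1]$. By (R2), $Z$ has density at most $B^d$. Any $h\in\mathcal K_{i-1}$ with $Z\cdot(h-\bar h)\ge Y_i$ satisfies $z_i\cdot(h-e_i)\ge1$, and survives because $z_i\cdot w^*\ge0$. By Lemma 5, (R1) and (R3), except with probability $CTe^{-cd^{1/3}}$, every active round has $Y_i\le d^{1/3}$ and $1-f_i\ge e^{-CY_i^2}$. Treating $f_i\le1/2$ and $f_i>1/2$ separately, we get

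$$-\ln(1-f_i)\le W_i:=C_1f_iY_i^2\,\mathbf 1\{Y_i\le d^{1/3}\}$$

for an absolute constant $C_1$. Set $W_i=0$ in inactive rounds.

Each $W_i$ lies in $[0,C_1d^{2/3}]$. By (7), their conditional means sum to at most $d/4$ if $c_0$ is small enough. Using $e^x\le1+2x$ on $[0,1]$, the exponential Markov inequality gives

$$\Pr\Big[\sum_iW_i>d\Big]\le\exp\big(-d^{1/3}/(2C_1)\big).$$

Outside these events, induction shows that $\operatorname{vol}\mathcal K_t\ge e^{-d}\operatorname{vol}\mathbb B$ for every $t$ in the lemma. In particular $\mathcal K_t$ is nonempty. ∎

For Lemma 2, let $q_i(v,\lambda)$ be the probability that $z_i\cdot v<\lambda$, conditionally on the past. The following bounds are proved in Appendix C.

**Proposition 2.** *If $\lambda>0$ and $\lambda\ge2\beta\|v\|$, then $q_i(v,\lambda)\ge c\min\{1,\lambda/\|P_iv\|\}$. If $\sigma_i>0$ and $P_iv\ne0$, then for every real $\lambda$,*

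$$q_i(v,\lambda)\ge c\,\phi_i(v)-\frac{C\beta}{\sigma_i}-\frac{C(\beta\|v\|-\lambda)_+}{\|P_iv\|}.$$

**Lemma 6.** *Fix a test, $\lambda\in\mathbb R$ and $\mu>0$. Outside an event of probability $e^{-\sqrt d}$, the following holds on $\mathcal N$. If $t\le T+1$ and $w\in U$ satisfies $z_i\cdot w\ge\lambda+\mu$ for all $i\in I_t$, then some $v$ with $\|v-w\|\le\mu$ has $\sum_{i\in I_t}q_i(v,\lambda)\le H(\mu)$.*

*Proof.* Let $\Gamma$ be the centered Gaussian measure with covariance $\mu^2/(L^2d)$ times the identity. Let $\nu$ be the uniform mixture of its translates to the $N$ centers of the cover. Since $(1-q)e^q\le1$, the process

$$\int\prod_{i\in I_t}\mathbf 1\{z_i\cdot v\ge\lambda\}\,e^{q_i(v,\lambda)}\ \nu(dv)$$

is a nonnegative supermartingale starting at $1$. Except with probability $e^{-\sqrt d}$, it never exceeds $e^{\sqrt d}$.

Consider the symmetric convex set

$$S=\{h:\|h\|\le\mu,\ |x_i\cdot h|\le\mu\text{ for all }i\in I_t\}.$$

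The ball has $\Gamma$-measure at least $1/2$. On $\mathcal N$, each slab misses measure at most $2e^{-L^2/(2B^2)}\le e^{-2L}/2$. By the Khatri–Šidák inequality (Khatri 1967; Šidák 1967), a symmetric slab and a symmetric convex set are positively correlated under $\Gamma$. Thus $\Gamma(S)\ge\frac12\exp(-de^{-L})$.

By symmetry and Jensen's inequality, translating $S$ by at most $\tau$ multiplies its measure by at least $\exp(-d(L\tau/\mu)^2/2)$. Hence $\nu(w+S)\ge e^{\sqrt d-H(\mu)}$. All the indicators equal one on $w+S$. The bound on the supermartingale therefore forces some $v\in w+S$ to satisfy the claim. ∎

*Proof of Lemma 2.* Apply Lemma 6 with $\lambda=\mu=\gamma/2$, and note that $H(\gamma/2)\le4H(\gamma)$. Since $\|P_iv\|\le\operatorname{sn}(w,w_i)+\gamma/2$, the first part of Proposition 2 gives (2).

For (3), note that $P_iw\neq0$ because $z_i\cdot w>\beta$. As $\|P_iv-P_iw\|\le\lambda$, both parts of Proposition 2 give

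$$\phi_i(w)\le\phi_i(v)+\pi\min\{1,\lambda/\|P_iv\|\}\le Cq_i(v,\lambda)+C\beta/\sigma_i.$$

If $P_iv=0$, the final bound holds because $q_i(v,\lambda)\ge c$. Summing over $I_t$ proves (3). ∎

We now introduce tubes. For each round $s$ fix a plane $\Pi_s$ through the origin containing $w^*$ and $w_s$. For $W<1$ define

$$U(s,\Theta,W)=\{w:\|w\|=1,\ \sigma(w)\le\Theta,\ \operatorname{dist}(w,\Pi_s)\le W\}.$$

Each point of the tube is within $\sqrt2W$ of its normalized projection on $\Pi_s$. These projections have $\sigma\le\Theta$, so they lie on two arcs of length at most $\pi\Theta$ each. Cutting the arcs into pieces of length at most $\varrho/2$ shows that, for $6W\le\varrho\le\Theta$,

$$U(s,\Theta,W)\text{ splits into at most }15\Theta/\varrho\text{ sets of diameter at most }\varrho.\tag{8}$$

**Lemma 7.** *On the good event the following holds for every phase $j$, round $s\le T$ and $\Theta\in\{r_j,2r_j,4r_j,\dots,Rr_j\}$. At most $d\Theta/(\ell^2r_j)$ rounds $t\in[s,\min\{t_j,T\}]$ have $w_t\in U(s,\Theta,r_j/\ell^3)$.*

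*Proof.* Let $I$ consist of the first $n=\lfloor d\Theta/(\ell^2r_j)\rfloor$ rounds from $s$ on whose iterates lie in this tube. Then $n\le de^\ell$, so we may use a test with $\ell$ in place of $L$. By (8) we can take $\tau=6r_j/\ell^3$ and $N\le3R\ell^3$. Since $d\ge\ell^6$,

$$H(\gamma_j)=O\big(\ell+d\alpha^{-2}\ell^{-4}+de^{-\ell}+\sqrt d\big)=O(d/\ell^3).$$

An $(n+1)$-st such iterate up to round $\min\{t_j,T\}$ would have margin at least $\gamma_j$ by (4). The left side of (2) would then be at least $n\gamma_j/(2\Theta)\ge\alpha d/(8\ell^2)\ge d\ell^{-7/3}/8$. This contradicts (2). ∎

*Proof of Lemma 3.* A *shell* is the part of $\{\Theta/2<\sigma\le\Theta\}$ with $\theta\le\pi/2$, or the part with $\theta>\pi/2$, where $\Theta\le1$ is a power of two. Shells correspond to disjoint intervals of $\theta$, and we order them accordingly. The far iterates of the epoch lie in a fixed list of $O(k\ln\ell)$ shells. A *cell* is the set of far rounds with a given phase and shell.

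*Step 1: a bound on angles.* Apply (3) with $I$ the far rounds of the epoch, $U=\{\theta\le D\}$, $\gamma$ the smallest $\gamma_j$ of the epoch, and $\tau=\gamma/L$. We can take $N\le(3D/\tau)^d\le e^{Ld}$. Thus every round $t$ of the epoch satisfies

$$\sum_{i\in I_t}\phi_i(w_t)\le\ell^7d.\tag{9}$$

*Step 2: each cell has weight at most $8d/\sqrt\ell$.* Fix a cell with phase $j$ and scale $\Theta$, so that $\Theta>Rr_j$. Let $n=\lceil d\Theta/(\sqrt\ell\,r_j)\rceil$. Each round of the cell has weight at most $2r_j/\Theta$, so it suffices to show that the cell has fewer than $2n$ rounds.

Suppose otherwise. Let $J$ be its rounds numbered $n+1,\dots,2n$, and let $s=\min J$. For $t\in J$, (9) gives a round $i$ among the first $n$ with $\phi_i(w_t)+\phi_i(w_s)\le2\ell^7d/n$. Within a shell, (1) implies $\operatorname{sn}(Qw,Qw_i)\le4\phi_i(w)$. Consequently

$$\operatorname{dist}(w_t,\Pi_s)\le\Theta\operatorname{sn}(Qw_t,Qw_s)\le8\ell^7d\,\Theta/n\le W:=\ell^8r_j.$$

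Use the test formed by the rounds of the cell from $s$ on, the tube $U(s,\Theta,W)$, and $\tau=\gamma_j/L$. By (8) we can take $N\le(3\Theta/W)(18W/\tau)^d$. Since $\Theta/W\le e^L\le e^d$, we get $H(\gamma_j)=O(d\ln\ell)$. Summing (2) over $t\in J$ and adding the diagonal terms gives

$$\sum_{i,t\in J}\min\Big\{1,\frac{\gamma_j}{\|w_i-w_t\|}\Big\}\le Cnd\ln\ell.\tag{10}$$

There are at least $\ell/2$ powers of two $\varrho$ in $[6W,\Theta]$. For each of them, (8) and the Cauchy–Schwarz inequality give at least $n^2\varrho/(15\Theta)$ ordered pairs in $J$ whose iterates are within distance $\varrho$. For a pair at distance $\Delta$, the sum of $\gamma_j/\varrho$ over these powers with $\varrho\ge\Delta$ is at most $2\min\{1,\gamma_j/\Delta\}$. The left side of (10) is therefore at least

$$\frac12\cdot\frac\ell2\cdot\frac{\gamma_jn^2}{15\Theta}\ge\frac{\alpha\sqrt\ell}{120}\,nd\ge\frac{\ell^{1/6}}{120}\,nd,$$

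which contradicts (10).

*Step 3: few cells are large.* Call a cell *heavy* if it has at least $2\ell^7d$ rounds. We claim that no three heavy cells increase strictly in both phase and shell. Otherwise choose rounds $i_1<i_2<i_3$ from them, independently and uniformly. By (9), each of the three angles $\phi_{i_p}(w_{i_q})$ with $p<q$ has mean at most $1/2$. For some choice their sum is at most $3/2$.

For $p<q$, consider the spherical triangle with vertices $w^*,w_{i_p},w_{i_q}$. No two vertices are parallel, by (4) and the definition of far rounds. The angle at $w_{i_p}$ is $\phi_{i_p}(w_{i_q})$. The angle at $w_{i_q}$ is no larger, because it faces the shorter side $\theta(w_{i_p})<\theta(w_{i_q})$. The three angles sum to at least $\pi$. Both facts extend to degenerate triangles by continuity. Hence

$$\angle(Qw_{i_p},Qw_{i_q})\ge\pi-2\phi_{i_p}(w_{i_q}).$$

The pairwise angles of the three vectors $Qw_{i_p}$ then sum to at least $3\pi-3>2\pi$, which is impossible. This proves the claim.

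Each diagonal of the grid of phases and shells thus contains at most two heavy cells, so there are $O(k\ln\ell)$ heavy cells. There are $O(k^2\ln\ell)$ cells in all, and each far round has weight at most $1/R$. The total far weight is at most

$$O(k\ln\ell)\cdot8d/\sqrt\ell+O(k^2\ln\ell)\cdot2\ell^7d/R\le c_0kd/8.\qquad∎$$

*Proof of Lemma 4.*

*Step 1: the near rounds have large weight.* Lemma 7 with $s=1$ and $\Theta=r_j$ shows that at most $d/\ell^2$ rounds $t\le t_j$ have $\sigma_t\le r_j/\ell^3$. If $\sigma_i>r_{j-1}/\ell^3$, then $r_j/\sigma_i\le\ell^{-1}\min\{1,r_{j-1}/\sigma_i\}$. Therefore

$$\Phi_{t_{j-1}}(r_j)\le d/\ell^2+(c_0d+1)/\ell\le c_0d/2,$$

and phase $j$ has weight at least $c_0d/2$. We remove the far rounds using Lemma 3, and also the rounds with $\sigma_t\le r_j/\ell^3$. The near rounds of the epoch retain weight at least $c_0kd/3$.

*Step 2: their directions are spread.* Fix any nonzero $v_0\perp w^*$. Call a near round *aligned* if $\operatorname{sn}(v_0,Qw_t)\le\omega_t/(4\ell^3)$. Divide the near rounds of phase $j$ into $\ell+1$ groups, according to the value $\Theta=2^mr_j$ for which $\Theta/2<\max\{\sigma_t,r_j\}\le\Theta$. In a group, $\omega_t\le2r_j/\Theta$.

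If $s$ is the first aligned round of a group, every aligned round $t$ of the group satisfies

$$\operatorname{dist}(w_t,\Pi_s)\le\Theta(\omega_s+\omega_t)/(4\ell^3)\le r_j/\ell^3.$$

By Lemma 7, these rounds have total weight at most $2d/\ell^2$. The aligned rounds of the epoch thus have weight at most $3kd/\ell$, and the other near rounds have weight at least $c_0kd/4$. So, simultaneously for all $v_0$,

$$\sum_{t\text{ near}}\operatorname{sn}(v_0,Qw_t)\ge\frac{c_0kd}{16\ell^3}=\frac{c_0\ell^2d}{16}.\tag{11}$$

*Step 3: distant vectors are eliminated.* Since $a\ge1$, we have $8Rr\le1$. Apply Lemma 6 to the near rounds of the epoch, of which there are at most $kdR$. Take

$$U=\{\theta=8Rr\},\qquad\mu=r/k,\qquad\lambda=-\mu,\qquad\tau=\mu/L.$$

We can take $N\le(24RkL)^d\le e^{\ell d}$, so $H(\mu)\le2\ell d$.

Suppose that $u\in U$ is consistent at the end of the epoch. Then some $v$ within distance $\mu$ of $u$ has $\sum_{i\text{ near}}q_i(v,-\mu)\le2\ell d$. We have $6.7Rr\le\sigma(u)\le8Rr$ and $\sigma_i\le Rr$. Hence $\|Qv\|\ge6Rr$ and $5Rr\le\|P_iv\|\le10Rr$. By (1), (5) and Proposition 2,

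$$q_i(v,-\mu)\ge c\operatorname{sn}(Qv,Qw_i)-C\beta/\sigma_i-C/(kR).$$

Summing and using (11) with $v_0=Qv$ gives $c\ell^2d-Cd\le2\ell d$, a contradiction.

No vector of $U$ is therefore consistent. The consistent vectors form a convex cone that contains $w^*$. Almost surely it excludes $-w^*$, since near rounds have $z_i\cdot w^*>0$. A consistent vector with $\theta>8Rr$ would thus yield a consistent vector of $U$ on the arc joining it to $w^*$. ∎

### A.2 Extension to finite pools and other covariances

*Proof of Theorem 2.* Let $\Sigma$ be the covariance of $P$. Replace $x$ by $\Sigma^{-1/2}x$ and $w$ by $\Sigma^{1/2}w/\|\Sigma^{1/2}w\|$. Labels, errors and queries are unchanged. Each margin is divided by a number in $[\lambda_{\min}(\Sigma)^{1/2},\lambda_{\max}(\Sigma)^{1/2}]$, so an $\alpha$-margin rule becomes an $(\alpha/\sqrt\kappa)$-margin rule. We may therefore assume that $P$ is isotropic.

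Put $\beta=\delta\epsilon/T^4$ and

$$A_t=\bigcup_{i<t}\{x:|w_i\cdot x|\le|w_i\cdot x_i|\}.$$

By induction, given the history before round $t$, the remaining $m=n-t+1$ pool points are i.i.d. from $P$ conditioned on the complement of $A_t$. We can thus generate the next query from a fresh i.i.d. sequence drawn from $P$. We take the point closest to $w_t^\perp$ among the first $m$ terms outside $A_t$.

Compare this with the process that takes the closest among the first $m$ terms. Given its offset $b_t$, that point has the law of $P$ conditioned on $w_t\cdot x=b_t$. If $|b_t|>\beta$, replace it by a draw with offset zero. This second process is boundary sampling with tolerance $\beta$.

Suppose that the two histories agree before round $t$, and that $\operatorname{sn}(w_i,w_t)\ge\epsilon/T$ for all $i<t$. The next queries can differ in only three ways.

1. The offset exceeds $\beta$. This has probability at most $(1-c\beta)^{n-T}\le\delta/(4T)$.
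2. The offset is at most $\beta$, but the closest of the first $m$ terms lies in $A_t$. By (R1), this has probability at most $\sum_{i<t}C\beta/\operatorname{sn}(w_i,w_t)\le CT^2\beta/\epsilon$.
3. The pool query is not among the first $m$ terms. Given which terms lie in $A_t$, it is uniform among the $m$ accepted terms. So this has probability $P(A_t)\le2T\beta$.

The sum is at most $\delta/T$. By (6), the condition on the sines holds until the end of epoch $E$ on the good event of the second process. Except with probability $\delta+Te^{-cd^{1/3}}$, that event occurs and the two processes agree until then. At that point every consistent unit vector has $\theta\le\epsilon$. ∎

## Appendix B. Proof of Theorem 3

In this appendix $L=\lfloor c_2\alpha^{-1/4}\rfloor$ for a small absolute constant $c_2$. Then $L\le d^{1/4}$, and $L$ is large if $\alpha_0$ is small. Put

$$n_0=\lceil c_0d/4\rceil,\qquad n_m=2^mn_0,\qquad\gamma_m=2^{-m}/(100L^2).$$

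The rule has stages $m=0,\dots,L$, and stage $m$ lasts $n_m$ rounds. In Lemmas 1 and 2 we let $T$ be the total number of rounds.

**The rule.** Stage $0$ uses the exact SVM. Since $n_0\le d-2$, there is then a unit vector $u_1$ orthogonal to $w^*$ and to all the examples. In particular $u_1$ is consistent.

Stage $m\ge1$ starts from a consistent vector $u_m$ and constructs

$$v_l=u_m+\frac{1+l/n_m}{L}\,w^*+\gamma_mh_l,\qquad l=1,\dots,n_m+1.$$

Here $h_l\in\mathbb B$ is the shortest vector for which $z_i\cdot v_l\ge\gamma_m$ holds for all examples so far. The $l$-th iterate of the stage is $v_l/\|v_l\|$, and $u_{m+1}=v_{n_m+1}$. If $h_l$ does not exist, or the iterate would have margin below $\alpha\gamma_t^*$, the rule switches permanently to the exact SVM. It also does so after stage $L$. It is therefore always an $\alpha$-margin rule.

Every $v_l$ is the sum of $u_1$, a multiple of $w^*$ of norm at most $3$, and a vector of norm at most $1/2$. Thus $\|Qv_l\|\ge1/2$ and $\|v_l\|\le9/2$. The constructed iterates have $\theta\ge\sigma\ge1/9$ and margin at least $\gamma_m/5$. It remains to show that, with high probability, the rule does not switch early.

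**The corrections exist.** Fix $m$ and $l$. For a round $i$ before stage $m$, consistency of $u_m$ gives

$$z_i\cdot v_l\ge\frac1L\,z_i\cdot w^*+\gamma_m\,z_i\cdot h_l.$$

If $i$ is the $l'$-th round of stage $m$, with $l'<l$, then $z_i\cdot v_{l'}=0$ and

$$z_i\cdot v_l=\frac{l-l'}{Ln_m}\,z_i\cdot w^*+\gamma_m\,z_i\cdot(h_l-h_{l'}).$$

Apply Lemma 1 with $(\lambda_i,e_i)=(1/(L\gamma_m),0)$ in the first case and $((l-l')/(Ln_m\gamma_m),h_{l'})$ in the second. After a switch, set $e_i=0$.

Put $A=9Ln_m\gamma_m=0.09\,n_0/L$. Stage $0$ contributes at most $n_0$ to the sum in Lemma 1, and stages $1,\dots,m-1$ contribute at most $A$. The whole sum is at most

$$n_0+A+\sum_{p=1}^{n_m}\min\{1,A/p\}\le n_0+A\big(2+\ln(n_m/A)\big)\le2n_0\le c_0d.$$

So $h_l$ exists, except with probability $CTe^{-cd^{1/3}}$.

**The maximum margin is small.** We apply (2) with $U$ the whole sphere and $I$ the rounds before stage $m$, so that $n_m/2\le|I|\le de^L$. Let $C_2$ be a large absolute constant.

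First take $m=1$, $N=1$, $\tau=1$ and $\gamma=C_2L$. A unit vector with margin $\gamma$ would give $n_0\le C(d/C_2^2+de^{-L}+2\sqrt d)$, which is false. Hence $\gamma_t^*\le C_2L$ from stage $1$ on.

Next suppose that $\gamma=C_2L2^{-m}\le1$. Take $\tau=2^{-m}$ and $N\le(3\cdot2^m)^d$, so that $H(\gamma)\le3Ld$. A unit vector with margin $\gamma$ would give $C_2Ln_0/2\le CLd$, which is again false.

Together these bounds give $\gamma_t^*\le(C_2L)^22^{-m}$ throughout every stage $m\ge1$. The constructed iterates thus attain at least a fraction $1/(500C_2^2L^4)$ of the maximum margin. This is at least $\alpha$ when $c_2$ is small enough.

The total failure probability is $O(T^2e^{-cd^{1/3}})$. Since $T\le2^{L+1}d$ and $L\le d^{1/4}$, it is at most $e^{-cd^{1/3}}$ for a smaller $c$. Finally, $n_0<d$ and $T\ge2^Ln_0\ge d\exp(c\alpha^{-1/4})$. ∎

## Appendix C. Proofs of some technical propositions

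*Proof of Proposition 1.* Marginals of $P$ are isotropic and log-concave. In dimension at most four, such a density is at least $c$ on the ball of radius $1/9$, and in dimension one it is at most $1$ (Lovász and Vempala 2007). In dimension at most four it is also at most $Ce^{-c\|x\|}$ everywhere (Klivans, Long, and Tang 2009). The density in (R1) is a slice of such a marginal, divided by the density of $w\cdot x$ at $b$. The divisor lies in $[c,1]$, which proves (R1).

The slicing theorem of Klartag and Lehec (2025), in its equivalent form for log-concave measures, states that an isotropic log-concave density on $\mathbb R^d$ is at most $C^d$. Dividing by the same quantity gives (R2).

Paouris (2006) showed that an isotropic log-concave vector $X\in\mathbb R^n$ satisfies $\Pr[\|X\|\ge Cs\sqrt n]\le e^{-s\sqrt n}$ for $s\ge1$. The vector $g$ is log-concave. By (R1), its mean and the operator norm of its covariance are bounded by absolute constants. Applying Paouris's inequality to its standardization gives (R3). ∎

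*Proof of Proposition 2.* Write $x_i=g+b_iw_i$. If $\lambda\ge2\beta\|v\|$ and $|g\cdot v|<\lambda/2$, then $z_i\cdot v<\lambda$. The lower density bound in (R1) gives the first claim.

The same bound shows that $g\cdot w^*$ and $g\cdot v$ have opposite signs with probability at least $c\,\phi_i(v)$. Remove the events $|g\cdot w^*|\le\beta$ and $|g\cdot v|\le(\beta\|v\|-\lambda)_+$. By the upper density bound, their probabilities are at most the two subtracted terms in the claim. On the remaining event $y_i=\operatorname{sgn}(g\cdot w^*)$, and so $z_i\cdot v\le-|g\cdot v|+\beta\|v\|<\lambda$. ∎
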